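# When Unidirectional Edges Suffice: Distributed Controller Design for Clique-Based Linear Tasks Over Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this study, we ask on which directed networks unidirectional sensing is as capable as bidirectional sensing. We consider single integrators of arbitrary dimension, memoryless controllers that vanish on the target set, and tasks given by linear equations on the cliques of the symmetrized network. First, we show that all these tasks are achievable if and only if the network is free of a combinatorial obstruction, called a blind spot. Without a blind spot, static affine feedback gives global exponential convergence. With one, some task fails from almost every initial state, even under discontinuous and time-varying feedback. Next, we prove that testing the condition is coNP-complete. Finally, we treat nonlinear tasks on networks without blind spots. Smooth tasks are locally achievable at their regular points. If the network is also hierarchical, an explicit controller globally minimizes every convex, continuously differentiable, radially unbounded objective function whose gradient is distributed over the symmetrized network.

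## I. Introduction

The gradient-flow method turns local specifications into a distributed controller. One assigns a nonnegative penalty to each clique of an undirected network and lets the agents descend the sum [2], [3]. On a directed network $G$, this construction is unavailable because an agent cannot evaluate a penalty that involves an agent it does not observe.

Watanabe, Sakurama, and Ahn [1] approached this difficulty through two undirected graphs. The graph $G_{\rm ud}$ discards the unidirectional edges, and the graph $\bar G_{\rm ud}$ makes them bidirectional. Assuming that no node is both a tail and a head of unidirectional edges, they sought a controller over $G$ with fewer undesired equilibria than the gradient flow over $G_{\rm ud}$. Their setting suggests a comparison with the other graph: *for which $G$ can a distributed controller achieve the clique-based tasks of $\bar G_{\rm ud}$ without any loss?*

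Earlier studies of directed networks mainly address particular tasks. Consensus is governed by spanning trees [4]. Stabilizing gains for classes of distance-based formations are constructed in [5], and spectral and combinatorial conditions for such formations are developed in [6]. Consensus from partial state information and agreement on a prescribed projection are studied in [7] and [8], respectively. For a given linear plant, the theory of fixed modes [9], [10] decides decentralized stabilizability by dynamic controllers. For static controllers, however, the absence of fixed modes is insufficient; see [11] for necessary conditions and sufficient conditions in the case of sparsity patterns. To the best of our knowledge, the question above has not been posed before.

This study answers it for linear tasks, memoryless controllers, and arbitrary state dimension. The contributions are as follows.

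(i) We give a necessary and sufficient condition that applies to every directed graph. Whenever it holds, static affine controllers suffice. The design moves one eigenvalue at a time, following the idea of Fisher and Fuller [12]. The new ingredients are the graph condition and the proof that, under this condition, the next eigenvalue can always be moved.

(ii) We prove that testing the condition is coNP-complete, even in the graph class of [1]. We also give a six-agent counterexample to the global attractiveness asserted in [1, Lemma 1].

(iii) We extend sufficiency locally to smooth tasks at regular points. For hierarchical networks, we reduce the condition to a polynomial-time test and obtain a global result for convex, radially unbounded objective functions.

Section II introduces the notation, and Section III formulates the problem. Section IV presents the characterization. Section V treats nonlinear tasks, and Section VI gives conclusions. The longer proofs are in the Appendix.

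## II. Preliminaries

### A. Notations and Definitions

Let $\mathcal N=\{1,\dots,n\}$, and write $x=(x_1,\dots,x_n)\in\mathbb R^{dn}$ with $x_i\in\mathbb R^d$. For $S\subset\mathcal N$ and $\mathcal T\subset\mathbb R^{dn}$, let $x_S=(x_i)_{i\in S}$ and $P_S\mathcal T=\{x_S:x\in\mathcal T\}$. Let $\operatorname{supp}v=\{i:v_i\ne0\}$. For a subspace $L\subset\mathbb R^{dn}$, define
$$L(S)=\{v\in L:\operatorname{supp}v\subset S\}.$$
Thus, $L(S)$ consists of the equations of $L^\perp$ that involve only the agents in $S$. It is naturally identified with the orthogonal complement of $P_SL^\perp$. A linear map is *Hurwitz* if all its eigenvalues have negative real parts; this holds vacuously on the zero space.

### B. Graph Theory

Let $G=(\mathcal N,\mathcal E)$ be a directed graph, where $(i,j)\in\mathcal E$ means that $i$ observes $j$. Put
$$N_i=\{i\}\cup\{j:(i,j)\in\mathcal E\}.$$
An edge $(i,j)$ is *unidirectional*, with *tail* $i$ and *head* $j$, if $(j,i)\notin\mathcal E$. Let $\mathcal V_{\rm t}$ and $\mathcal V_{\rm h}$ be the sets of all such tails and heads. The standing assumption of [1], which we do not impose, is
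$$\mathcal V_{\rm t}\cap\mathcal V_{\rm h}=\emptyset. \tag{1}$$
Two nodes are adjacent in $G_{\rm ud}$ if each observes the other, and in $\bar G_{\rm ud}$ if at least one observes the other. We write $\operatorname{clq}(\cdot)$ for the family of maximal cliques.

For a family $\mathcal A$ of subsets of $\mathcal N$, an *$\mathcal A$-path* is a sequence of nodes in which any two consecutive nodes lie in a common member of $\mathcal A$. A single node counts as a path. The path *avoids* a set if none of its nodes, including its ends, belongs to that set.

## III. Problem Setting

### A. Target System

We consider single integrators with a *distributed controller* over $G$:
$$\dot x_i=f_i(x_{N_i}),\qquad i\in\mathcal N. \tag{2}$$
The functions $f_i$ may be designed with knowledge of the whole graph and task. We say that $f$ *realizes* a set $\mathcal T$ if $f^{-1}(0)=\mathcal T$ and every solution of (2) satisfies $\operatorname{dist}(x(t),\mathcal T)\to0$.

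### B. Control Objective

Let $\mathcal H$ be a family of nonempty subsets of $\mathcal N$. A *linear task over $\mathcal H$* is a nonempty set
$$\mathcal T=\{x:a_k^\top x=\beta_k,\ k=1,\dots,m\},\qquad \operatorname{supp}a_k\subset C_k\in\mathcal H. \tag{3}$$
Consensus and displacement-based formations are examples. For $\mathcal H=\operatorname{clq}(\bar G_{\rm ud})$, the gradient flow of $\sum_k(a_k^\top x-\beta_k)^2$ realizes $\mathcal T$ over $\bar G_{\rm ud}$.

*Problem 1:* Characterize the graphs $G$ such that, for every $d$, every linear task over $\operatorname{clq}(\bar G_{\rm ud})$ is realized by a distributed controller over $G$.

Condition (1) is insufficient, even if $G_{\rm ud}$ is connected.

**Example 1.** Let $n=6$ and $d=1$. The bidirectional edges are $\{1,2\}$, $\{2,3\}$, $\{3,4\}$, $\{4,1\}$, $\{2,5\}$, and $\{4,6\}$. The unidirectional edges are $(1,5)$ and $(3,6)$. Consider the task
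$$x_1=x_4,\quad x_2=x_3,\quad 2x_5=x_1+x_2,\quad 2x_6=x_3+x_4 .$$
Every value of $x_{N_5}=(x_2,x_5)$ occurs in $\mathcal T$. Hence, a controller that vanishes on $\mathcal T$ has $f_5\equiv0$, and similarly $f_6\equiv0$. The task requires $x_5=x_6$, so it cannot be realized.

**Remark 1.** Lemma 1 in the arXiv version of [1] asserts that the controller proposed there makes
$$\Omega=\{x:\nabla V_{\rm ud}(x)=0,\ \nabla_i\bar V_{\rm ud}(x)=0\ \ \forall i\in\mathcal V_{\rm t}\}$$
globally attractive. Its hypotheses are (1) and that both functions are nonnegative, $C^1$, and radially unbounded. On the graph of Example 1, take $\psi(r)=\max\{|r|-1,0\}^2$ and
$$V_{\rm ud}=(x_1-x_4)^2+(x_2-x_3)^2+\textstyle\sum_i\psi(x_i),$$
$$\bar V_{\rm ud}=V_{\rm ud}+(2x_5-x_1-x_2)^2+(2x_6-x_3-x_4)^2.$$
The hypotheses hold. Since $V_{\rm ud}$ is convex, its critical points are its zeros, and thus $x_5=x_6$ on $\Omega$. However, the controller of [1] gives $\dot x_i=-\mu_i\psi'(x_i)$ for $i=5,6$. These agents never move if $x_5(0)=0$ and $x_6(0)=1/2$. That lemma therefore needs further hypotheses, and we do not use it.

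## IV. Main Result

This section solves Problem 1 for an arbitrary family $\mathcal H$.

### A. Blind Spots

**Definition 1.** A *blind spot* of $(G,\mathcal H)$ is a pair of nonempty sets $S\subset\mathcal N$ and $\mathcal A\subset\mathcal H$ with the following property: for every $s\in S$ and every $C\in\mathcal A$, some $\mathcal A$-path from a node of $C$ to a node of $S$ avoids $N_s$. For $\mathcal H=\operatorname{clq}(\bar G_{\rm ud})$, we call it a blind spot of $G$.

Intuitively, each agent of $S$ can attribute whatever it observes to other agents of $S$ that are hidden from it.

Deleting from $S$ the nodes that lie in no member of $\mathcal A$ leaves a blind spot, which we call *reduced*. The definition also gives
$$S\not\subset N_s\quad\text{and}\quad C\not\subset N_s\qquad(s\in S,\ C\in\mathcal A). \tag{4}$$
Consequently, a reduced blind spot of $G$ satisfies $S\subset\mathcal V_{\rm h}$.

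**Example 2.** In Example 1, the set $S=\{5,6\}$ and the four maximal cliques form a blind spot. Indeed, the path $1,4,3,6$ avoids $N_5$, the path $3,2,1,5$ avoids $N_6$, and each meets all four cliques.

**Example 3.** If all heads observe one another, then $G$ has no blind spot by (4).

A directed cycle of length at least four, with $N_i=\{i,i+1\}$, has none either. In a reduced blind spot, (4) gives $\{j,j+1\}\notin\mathcal A$ for all $j\in S$. Hence, $\{s-1,s\}\in\mathcal A$ for $s\in S$. Every node $j$ reached from $s-1$ by an $\mathcal A$-path avoiding $N_s$ satisfies $\{j,j+1\}\in\mathcal A$, so no such path ends in $S$.

### B. Controller Design

After a translation, the task (3) is $\mathcal T=L^\perp$ with $L=\operatorname{span}\{a_1,\dots,a_m\}$. Let $\mathcal F(L)$ be the space of matrices $F\in\mathbb R^{dn\times dn}$ in which each of the $d$ rows belonging to agent $i$ lies in $L(N_i)$. These matrices are exactly the linear distributed controllers that vanish on $\mathcal T$. The range of $F^\top$ lies in $L$. We say that $F\in\mathcal F(L)$ is *stabilizing for $L$* if $F^\top|_L$ is Hurwitz.

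Such an $F$ realizes $\mathcal T$. To see this, let the columns of $Q$ be an orthonormal basis of $L$, and put $\xi=Q^\top x$. Since $F=FQQ^\top$, we have
$$\dot\xi=(Q^\top FQ)\xi,\qquad \dot x=FQ\xi, \tag{5}$$
where $Q^\top FQ$ is Hurwitz. Hence, $\ker F=\mathcal T$, and every solution converges exponentially to a point of $\mathcal T$.

The first lemma converts the graph condition into a rank inequality. This inequality is the test of [10] for the absence of a fixed mode at zero, applied to the state $\xi$.

**Lemma 1.** Assume that $(G,\mathcal H)$ has no blind spot. If $L$ is spanned by vectors each supported in a member of $\mathcal H$, then
$$\dim\sum_{s\in S}L(N_s)\ \ge\ \dim L(S)\qquad\forall S\subset\mathcal N. \tag{6}$$

*Proof:* See Appendix A. ∎

Inequality (6) alone does not yield a stabilizing matrix. For example, let $d=1$, $N_1=\{1,3,4\}$, $N_3=\{1,2,3\}$, $N_2=\{2\}$, and $N_4=\{4\}$. The task $x_1=x_2$, $x_3=x_4$ satisfies (6), but every $F\in\mathcal F(L)$ has trace zero. The second lemma shows that (6) does suffice for adding one equation to a task that is already stabilized.

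**Lemma 2.** Let $L'\subset L$ be subspaces with $\dim L=\dim L'+1$, and let $L$ satisfy (6). Then, every neighborhood of a stabilizing matrix for $L'$ contains a stabilizing matrix for $L$.

*Proof:* See Appendix B. ∎

Lemma 1 applies to every subset of the equations in (3). We can therefore add the equations one at a time.

### C. Solution to Problem 1

The following two theorems show that the solution to Problem 1 is the class of graphs without blind spots.

**Theorem 1.** Assume that $(G,\mathcal H)$ has no blind spot. Then, for every $d$, every linear task $\mathcal T$ over $\mathcal H$ is realized by an affine distributed controller over $G$. Every solution converges exponentially to a point of $\mathcal T$.

*Proof:* Translate $\mathcal T$ to the origin and discard dependent equations. Put $L_k=\operatorname{span}\{a_1,\dots,a_k\}$. The zero matrix is stabilizing for $L_0=\{0\}$. Each $L_k$ satisfies (6) by Lemma 1, so Lemma 2 gives stabilizing matrices for $L_1,\dots,L_m$ in turn. The claim follows from (5). ∎

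**Theorem 2.** Assume that $(S,\mathcal A)$ is a blind spot of $(G,\mathcal H)$. Let $d$ be at least the largest number of members of $\mathcal A$ sharing a node. Then, there exist a linear task $\mathcal T$ over $\mathcal H$ and a unit vector $g$ with the following property. For any feedback $f_i(t,x_{N_i})$ that vanishes on $\mathcal T$ for all $t$, every Carathéodory or Filippov solution satisfies
$$\operatorname{dist}(x(t),\mathcal T)\ge|g^\top x(0)|$$
throughout its interval of existence.

*Proof:* See Appendix C. ∎

We next return to the equilibrium-reduction problem of [1]. For any nonempty affine subspace $\mathcal T$, consider the clique-based objective functions of the type used in [2], [3]:
$$V_{\rm ud}=\sum_{C\in\operatorname{clq}(G_{\rm ud})}\operatorname{dist}(x_C,P_C\mathcal T)^2,\qquad \bar V_{\rm ud}=\sum_{C\in\operatorname{clq}(\bar G_{\rm ud})}\operatorname{dist}(x_C,P_C\mathcal T)^2 .$$

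**Corollary 1.** If $G$ has no blind spot, then $\Omega=\nabla\bar V_{\rm ud}^{-1}(0)$ is realized over $G$ by an affine distributed controller whose coefficients are arbitrarily close to those of $-\nabla V_{\rm ud}$. Moreover, $\mathcal T\subset\Omega\subset\nabla V_{\rm ud}^{-1}(0)$.

*Proof:* Assume $0\in\mathcal T$. Let $L_{\rm ud}$ and $\bar L$ be the sums of the spaces $\mathcal T^\perp(C)$ over the two clique families. Then, $L_{\rm ud}\subset\bar L\subset\mathcal T^\perp$, and the two critical sets are $L_{\rm ud}^\perp$ and $\bar L^\perp$. The matrix $-\nabla^2V_{\rm ud}$ is stabilizing for $L_{\rm ud}$. Enlarge $L_{\rm ud}$ to $\bar L$ by one clique-supported vector at a time, and apply Lemmas 1 and 2. ∎

The graph condition is difficult to test in general.

**Theorem 3.** Deciding whether a directed graph $G$ has no blind spot is coNP-complete, even for graphs satisfying (1).

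*Proof:* See Appendix D. ∎

**Remark 2.** Theorem 1 concerns tasks specified by local equations. It does not extend to all nonnegative quadratic functions with distributed gradients. On the directed cycle of length four, consider
$$V=\sqrt2\,\textstyle\sum_ix_i^2-2(x_1x_2+x_2x_3+x_3x_4-x_4x_1).$$
This function is nonnegative, and its zeros are $x_k=\alpha\cos(k\pi/4)+\beta\sin(k\pi/4)$ with $\alpha,\beta\in\mathbb R$. Any two coordinates are free on this set, so a distributed controller vanishing on it is identically zero.

## V. Application to Nonlinear Tasks

### A. Smooth Tasks

Let $\mathcal T=\{x:h_1(x)=\dots=h_m(x)=0\}$, where each $h_k$ is smooth and depends only on $x_{C_k}$ with $C_k\in\mathcal H$. We call $x^*\in\mathcal T$ *regular* if the following conditions hold:

- R1) Near $x^*$, the set $\mathcal T$ is a smooth submanifold whose tangent space at $x^*$ is $L^\perp$, where $L=\operatorname{span}\{\nabla h_k(x^*)\}$.
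- R2) Each map $\mathcal T\ni x\mapsto x_{N_i}$ has constant rank near $x^*$.

An infinitesimally rigid distance-based formation is regular. Indeed, $\mathcal T$ is then locally an orbit of the Euclidean group, and the maps in R2 are equivariant.

We use the following form of linearized stability [16, Theorem 2.1]. Suppose that the equilibria of a $C^1$ vector field form a $C^1$ manifold near an equilibrium $x^*$. Suppose also that the kernel of the Jacobian at $x^*$ is the tangent space, that zero is semisimple if it is an eigenvalue, and that all other eigenvalues have negative real parts. Then, $x^*$ is stable, and every solution starting near it converges exponentially to an equilibrium.

**Theorem 4.** Assume that $(G,\mathcal H)$ has no blind spot and that $x^*$ is regular. Then, there exists a smooth distributed controller, defined near $x^*$, whose equilibrium set coincides with $\mathcal T$ near $x^*$. The point $x^*$ is stable, and every solution starting sufficiently close to it converges exponentially to a point of $\mathcal T$.

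*Proof:* The proof of Theorem 1 gives a stabilizing matrix $F$ for $L$. Write $(Fx)_i=F_ix_{N_i}$. By R2, a neighborhood of $x^*$ in $\mathcal T$ projects onto a submanifold $M_i$ with tangent space $P_{N_i}L^\perp$ at $x^*_{N_i}$. Let $r_i$ be the local nearest-point projection onto $M_i$, and set
$$f_i(x_{N_i})=F_i\big(x_{N_i}-r_i(x_{N_i})\big).$$
This controller vanishes on $\mathcal T$ near $x^*$. Its Jacobian at $x^*$ is $F$ because $F_i$ annihilates $P_{N_i}L^\perp$.

With $Q$ as in (5), the map $Q^\top f$ has full rank at $x^*$. Its zero set is thus locally a manifold that contains $\mathcal T$ and has the same dimension. Hence, the equilibria near $x^*$ are exactly the points of $\mathcal T$. The spectral hypotheses of the quoted result follow from (5). ∎

### B. Convex Tasks Over Hierarchical Networks

We call $G$ *hierarchical* if no unidirectional edge lies on a directed cycle. In this case, the components $B_1,\dots,B_r$ of $G_{\rm ud}$ are the strongly connected components of $G$. Number them so that each unidirectional edge points to a component of smaller index, and put $U_k=B_1\cup\dots\cup B_k$. For $i\in B_k$, the set $N_i$ consists of $i$ and its $\bar G_{\rm ud}$-neighbors in $U_k$.

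For a component $K$ of $\bar G_{\rm ud}-U_k$, let $\partial K\subset U_k$ be its set of neighbors. A *fork* is an induced path $j,i_1,\dots,i_p,j'$ of $\bar G_{\rm ud}$, with $p\ge1$, such that $(i_1,j)$ and $(i_p,j')$ are unidirectional.

**Lemma 3.** For a hierarchical graph $G$, the following are equivalent:

- (a) $G$ has no blind spot.
- (b) $G$ has no fork.
- (c) For every $k$ and every component $K$ of $\bar G_{\rm ud}-U_k$, the set $\partial K$ is a (possibly empty) clique of $\bar G_{\rm ud}$.

*Proof:* (a)⇒(b). Given a fork, let $S=\{j,j'\}$, and form $\mathcal A$ by choosing a maximal clique containing each of its edges. The path $i_1,\dots,i_p,j'$ avoids $N_j$ and meets every member of $\mathcal A$. By symmetry, $(S,\mathcal A)$ is a blind spot.

(b)⇒(c). If distinct $j,j'\in\partial K$ are nonadjacent, a shortest path between them with interior in $K$ is a fork.

(c)⇒(a). Let $(S,\mathcal A)$ be a reduced blind spot. Take the least $k$ with $S\subset U_k$, a node $s\in S\cap B_k$, and $C\in\mathcal A$ containing $s$. A path from $C$ to $S$ that avoids $N_s$ starts at a neighbor of $s$ outside $U_k$. It thus starts in a component $K$ with $s\in\partial K$ and must meet $\partial K$. By (c), $\partial K\subset N_s$, which is a contradiction. ∎

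Condition (c) can be tested in polynomial time. Conditions (b) and (c) have counterparts in graphical statistics. With the arrows reversed, minimal forks are the complexes of a chain graph [14], and (c) is the graphical condition for collapsibility [15]. The hierarchy assumption is needed, since the graph of Example 1 has a blind spot but no fork.

For an objective function $\bar V$, define $W_0=\min\bar V$ and
$$W_k(x_{U_k})=\min_{x_{\mathcal N\setminus U_k}}\bar V(x),\qquad f_i=-\nabla_iW_k\quad(i\in B_k). \tag{7}$$

**Theorem 5.** Let $G$ be hierarchical and have no blind spot. Let $\bar V$ be convex, $C^1$, and radially unbounded. Assume that each $\nabla_i\bar V$ depends only on the states of $i$ and its $\bar G_{\rm ud}$-neighbors. Then, (7) is a continuous distributed controller over $G$ that realizes $\nabla\bar V^{-1}(0)$.

*Proof:* See Appendix E. ∎

## VI. Conclusions

We showed that memoryless controllers over a directed network realize all clique-based linear tasks of its symmetrization, in all dimensions, exactly when the network has no blind spot. Static affine feedback then suffices. The condition is coNP-complete to test in general and polynomially testable for hierarchical networks. It also yields a local result for regular smooth tasks and, on hierarchical networks, a global result for convex tasks. We have not treated the characterization in a fixed dimension or controllers with memory, and the general design provides no uniform convergence rate.

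## Appendix

### A. Proof of Lemma 1

Let $L=\operatorname{span}\{a_k\}$ with $\operatorname{supp}a_k\subset C_k\in\mathcal H$. Suppose that (6) fails for a set $S$, which is necessarily nonempty. The matrix $H=\sum_ka_ka_k^\top$ maps $L$ bijectively onto itself, so $\{x\in L:Hx\in L(S)\}$ has dimension $\dim L(S)$. Hence, there exists a nonzero $x\in L$ such that
$$\operatorname{supp}Hx\subset S,\qquad x\perp L(N_s)\quad\forall s\in S. \tag{8}$$
Put $e_k=a_k^\top x$, $J=\{k:e_k\ne0\}$, and $\mathcal A=\{C_k:k\in J\}$. Then, $J\neq\emptyset$ and $Hx=\sum_{k\in J}e_ka_k$.

Since $(S,\mathcal A)$ is not a blind spot, there exist $s\in S$ and $k_0\in J$ such that no $\mathcal A$-path from $C_{k_0}$ to $S$ avoids $N_s$. Let $D$ be the possibly empty set of nodes reached from $C_{k_0}$ by $\mathcal A$-paths avoiding $N_s$. Then, $D\cap S=\emptyset$. Define
$$J'=\{k\in J:C_k\subset D\cup N_s\},\qquad v=\sum_{k\in J'}e_ka_k .$$
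By the definition of $D$, the set $J'$ contains $k_0$ and every $k\in J$ for which $C_k$ meets $D$. Therefore, $v_i=(Hx)_i=0$ for all $i\in D$. Since $\operatorname{supp}v\subset D\cup N_s$, we obtain $v\in L(N_s)$. However,
$$v^\top x=\sum_{k\in J'}e_k^2>0,$$
which contradicts (8). ∎

### B. Proof of Lemma 2

The dimension count below is in the spirit of the theory of matrix spaces spanned by rank-one matrices [13].

We may take the given neighborhood to be open. Let $\mathcal O$ be the set of its elements that are stabilizing for $L'$. This is a nonempty open subset of $\mathcal F(L')$. Fix a unit vector $a\in L$ orthogonal to $L'$.

For $F\in\mathcal O$, the map $F^\top|_L$ takes values in $L'$ and is Hurwitz on $L'$. It thus has a simple zero eigenvalue, and its other eigenvalues have negative real parts. Its left null vector is $a$, and its right null vector is
$$g(F)=a-(F^\top|_{L'})^{-1}F^\top a,\qquad a^\top g(F)=1.$$
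The function $g(\cdot)$ is smooth on $\mathcal O$. Choose $F\in\mathcal O$ maximizing $|\operatorname{supp}g(F)|$, and put $g=g(F)$ and $S=\operatorname{supp}g$. By continuity and maximality, $\operatorname{supp}g(\tilde F)=S$ for all $\tilde F\in\mathcal O$ near $F$.

We claim that $L(N_s)\not\subset L'$ for some $s\in S$. Suppose otherwise. Take any $s\in S$ and $\ell\in L(N_s)=L'(N_s)$. Choose $b$ supported on $\{s\}$ with $b^\top g=1$. For small $|\tau|$, the matrix $F_\tau=F+\tau b\ell^\top$ lies in $\mathcal O$, and $g(F_\tau)\in L(S)$. Differentiating $F_\tau^\top g(F_\tau)=0$ at $\tau=0$ gives
$$\ell=-F^\top\frac{d}{d\tau}g(F_\tau)\Big|_{\tau=0}\in F^\top L(S).$$
Hence, $\sum_{s\in S}L(N_s)\subset F^\top L(S)$. The latter space has dimension less than $\dim L(S)$ because $0\neq g\in L(S)$ and $F^\top g=0$. This contradicts (6) and proves the claim.

We can now choose $s\in S$ and $\ell\in L(N_s)$ with $a^\top\ell=1$, together with $b$ supported on $\{s\}$ with $b^\top g=1$. The matrix $F-\varepsilon b\ell^\top$ belongs to $\mathcal F(L)$. Under this perturbation, the simple zero eigenvalue of $F^\top|_L$ becomes
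$$-\varepsilon\,\frac{(a^\top\ell)(b^\top g)}{a^\top g}+O(\varepsilon^2)=-\varepsilon+O(\varepsilon^2).$$
For small $\varepsilon>0$, the other eigenvalues keep negative real parts, and the matrix stays in the given neighborhood. ∎

### C. Proof of Theorem 2

Let $\mathcal A_i=\{C\in\mathcal A:i\in C\}$. For each $i$, choose orthonormal vectors $e_{i,C}\in\mathbb R^d$, $C\in\mathcal A_i$. For $C\in\mathcal A$, define $a_C\in\mathbb R^{dn}$ by
$$(a_C)_i=\begin{cases}e_{i,C},& i\in C\cap S,\\[2pt] e_{i,C}-\dfrac1{|\mathcal A_i|}\displaystyle\sum_{C'\in\mathcal A_i}e_{i,C'},& i\in C\setminus S,\\[2pt] 0,& i\notin C.\end{cases}$$
Let $L=\operatorname{span}\{a_C\}$ and $\mathcal T=L^\perp$. For $v=\sum_Cc_Ca_C$, the equation $v_i=0$ holds if and only if $c$ is constant on $\mathcal A_i$ when $i\notin S$, or zero on $\mathcal A_i$ when $i\in S$.

First, we show that $L(N_s)=\{0\}$ for $s\in S$. Let $v=\sum_Cc_Ca_C$ be supported in $N_s$, and fix $C\in\mathcal A$. Take an $\mathcal A$-path $i_0,\dots,i_p$ avoiding $N_s$, with $i_0\in C$ and $i_p\in S$. Then, $c$ is constant on each of $\mathcal A_{i_0},\dots,\mathcal A_{i_p}$ and zero on the last one. Consecutive families intersect, so $c_C=0$. Thus, $v=0$.

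It follows that $P_{N_s}\mathcal T$ is the whole space. A feedback vanishing on $\mathcal T$ therefore has $f_s\equiv0$, and $x_S$ is constant along every solution.

Finally, $\sum_Ca_C$ is supported in $S$. It is nonzero because some node of $S$ lies in a member of $\mathcal A$. Let $g$ be its normalization. Then, $g^\top x(t)$ is constant and $g\perp\mathcal T$, which proves the bound. ∎

### D. Proof of Theorem 3

First, we show that a blind spot can be certified in polynomial time. Given a blind spot $(S,\mathcal A)$, consider each $s\in S$ and each node $i\notin S$ that has an $\mathcal A$-path to $S$ avoiding $N_s$. Retain one member of $\mathcal A$ containing the first step of a shortest such path. Retain also one arbitrary member. By induction on the path length, all these nodes still reach $S$ while avoiding the corresponding $N_s$. We obtain a blind spot with at most $n^2+1$ cliques. Their maximality and the path condition can be checked in polynomial time.

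Next, we reduce satisfiability to the existence of a blind spot. Consider a formula in conjunctive normal form with $q\ge1$ clauses. Introduce nodes $y,z,v,w,c_0,\dots,c_q$, a node for each literal of either sign, and a node $p_{j\lambda}$ for each literal $\lambda$ in clause $j$. Let $\bar\lambda$ denote the negation of $\lambda$, and let $\Lambda$ consist of $y$ and all literal nodes.

The unidirectional edges are $(c_0,y)$, $(w,z)$, and all $(p_{j\lambda},\lambda)$. The bidirectional edges join

- all pairs of nodes in $\Lambda$;
- each $p_{j\lambda}$ to $\bar\lambda$, $c_{j-1}$, and $c_j$;
- $z$ to all of $c_0,\dots,c_q$;
- $v$ to $y$, $c_0$, and $w$;
- $w$ to $c_q$.

Then, (1) holds, $\mathcal V_{\rm h}=\Lambda\cup\{z\}$, and
$$N_z=\{z,c_0,\dots,c_q\},\quad N_y=\Lambda\cup\{v\},\quad N_\lambda=\Lambda\cup\{p_{j\bar\lambda}:\bar\lambda\text{ is in clause }j\}.$$
The maximal cliques are $\Lambda$, the triangles
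$$Y=\{y,c_0,v\},\quad Z=\{z,c_q,w\},\quad R_{j\lambda}=\{p_{j\lambda},\lambda,\bar\lambda\},$$
and the edges $\{v,w\}$, $\{c_{j-1},p_{j\lambda}\}$, $\{p_{j\lambda},c_j\}$, and $\{z,c_j\}$, the last for $j<q$.

Suppose that the formula has a satisfying assignment, and choose a true literal $\lambda_j$ in each clause. Let $S=\{y,z,\lambda_1,\dots,\lambda_q\}$. Let $\mathcal A$ consist of $Y$, $Z$, $\{v,w\}$, all $R_{j\lambda_j}$, and the edges of the path $c_0,p_{1\lambda_1},c_1,\dots,c_q$. This path, extended by $w,z$, meets every member of $\mathcal A$. It avoids $N_s$ for all $s\in S\cap\Lambda$ because no two chosen literals are complementary. For $s=z$, every member of $\mathcal A$ meets the path $w,v,y$ or one of the paths $p_{j\lambda_j},\lambda_j$. These paths avoid $N_z$. Hence, $(S,\mathcal A)$ is a blind spot.

Conversely, let $(S,\mathcal A)$ be a reduced blind spot, so that $S\subset\Lambda\cup\{z\}$. By (4), $S$ contains $z$ and meets $\Lambda$. Again by (4), neither $\Lambda$ nor any edge $\{z,c_j\}$ belongs to $\mathcal A$. Since the blind spot is reduced, $Z\in\mathcal A$. We apply Definition 1 three times.

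1. For $s=z$ and $C=Z$, the path starts at $w$ and can visit only $w,v,y$. Hence, $y\in S$ and $Y\in\mathcal A$.
2. For $s=y$ and $C=Y$, the path leads from $c_0$ to $z$ and avoids $\Lambda\cup\{v\}$. It must pass through $c_q$. Hence, for every $j$, some edge $\{c_{j-1},p_{j\lambda_j}\}$ belongs to $\mathcal A$.
3. For $s=z$ and this edge, the path starts at $p_{j\lambda_j}$. Its first step forces $R_{j\lambda_j}\in\mathcal A$, and the only heads it can reach are $\lambda_j$ and $\bar\lambda_j$. Since $R_{j\lambda_j}\subset N_{\bar\lambda_j}$, (4) gives $\bar\lambda_j\notin S$. Therefore, $\lambda_j\in S$.

Thus, no two of $\lambda_1,\dots,\lambda_q$ are complementary, and making them true satisfies the formula. ∎

### E. Proof of Theorem 5

Each $W_k$ is finite, convex, and radially unbounded. Let $\zeta$ attain the minimum in (7) at $x_{U_k}$. Every subgradient of $W_k$ at this point is also a subgradient of the differentiable function $\bar V(\cdot,\zeta)$, and hence is unique. A finite convex function with unique subgradients is $C^1$ [17, Section 25]. Therefore, $W_k$ is $C^1$, and
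$$\nabla_iW_k(x_{U_k})=\nabla_i\bar V(x_{U_k},\zeta),\qquad i\in U_k. \tag{9}$$

First, we prove distributedness. By convexity, the minimizers $\zeta$ are the solutions of $\nabla_j\bar V=0$, $j\notin U_k$. For a component $K$ of $\bar G_{\rm ud}-U_k$, the equations with $j\in K$ involve only $\zeta_K$ and $x_{\partial K}$. We can thus choose $\zeta_K$ as a function of $x_{\partial K}$. For $i\in B_k$, the right side of (9) then depends only on $x_{N_i}$ and those $x_{\partial K}$ with $i\in\partial K$. By Lemma 3, these sets $\partial K$ lie in $N_i$.

Next, we identify the equilibria. Note that $W_{k-1}=\min_{x_{B_k}}W_k$ and $W_r=\bar V$. If $f(x)=0$, convexity gives $W_k=W_{k-1}$ at $x$ for all $k$, so $\bar V(x)=W_0$. Conversely, a minimizer of $\bar V$ minimizes every $W_k$ and is an equilibrium.

Finally, we prove convergence. Write $p=x_{U_{k-1}}$ and $z=x_{B_k}$, where $p$ is absent for $k=1$. Along any solution, convexity gives
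$$\frac{d}{dt}\frac{\|z\|^2}{2}=-z^\top\nabla_zW_k(p,z)\le W_k(p,0)-W_k(p,z).$$
If $p$ is bounded, the right side is negative for large $\|z\|$. By induction on $k$, every maximal solution is bounded and exists for all $t\geq 0$.

Assume that $W_l\to W_0$ along the solution for all $1\le l<k$. Boundedness and continuity give $\nabla W_l\to0$, so $\dot p\to0$. Put $\omega=W_k(p,z)-W_0\ge0$. The distance from $z(t)$ to the minimizers of $W_k(p(t),\cdot)$ is bounded by a constant $\rho>0$. Hence, $W_k-W_{k-1}\le\rho\|\nabla_zW_k\|$, and we obtain
$$\dot\omega=-\|\nabla_zW_k\|^2+o(1),\qquad \omega\le\rho\|\nabla_zW_k\|+o(1).$$
For each $\varepsilon>0$ and all sufficiently large $t$, the inequality $\omega\ge\varepsilon$ therefore implies $\dot\omega\le-\varepsilon^2/(2\rho^2)$. Thus, $\omega\to0$. Induction yields $\bar V(x(t))\to W_0$, and boundedness gives $\operatorname{dist}(x(t),\nabla\bar V^{-1}(0))\to0$. ∎
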